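\documentclass[3p,10pt]{elsarticle}
\usepackage{amsmath,amssymb,hyperref}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newproof{proof}{Proof}
\SetKwInput{Input}{Input}
\SetKwInput{Output}{Output}

\newcommand{\mL}{\mathcal{L}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mMp}{{\mathcal{M}'}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\fK}{\mathit{fK}}
\newcommand{\fto}{\Rightarrow}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\myend}{\mbox{}\hfill{\footnotesize$\Box$}}

\begin{document}
\sloppy
\begin{frontmatter}

\title{Minimal fuzzy Kripke models over finite residuated lattices:\\ two dichotomy theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

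\begin{abstract}
We determine, for every fixed finite residuated lattice, the complexity of minimizing the number of states of a fuzzy Kripke model. The lattice need not be linear or distributive, and the answer depends only on its poset of join-prime idempotents. Without the universal program, minimization preserving local assertions takes polynomial time if this poset contains no crown on six or more elements, and is NP-complete otherwise. This holds for the full fuzzy modal logic and for its positive and positive existential fragments. For the full logic, minimization preserving global assertions, or local assertions with the universal program, obeys a different dichotomy. It takes polynomial time if the maximal elements of the poset can be listed so that those above any given element are consecutive, and is NP-complete otherwise. Neither condition implies the other. Both theorems rest on exact descriptions of the least number of states, as a chromatic number and as a covering number. These descriptions also hold over all complete residuated chains with right-continuous multiplication and over their finite products. Converse programs and nominals are allowed throughout.
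\end{abstract}

\end{frontmatter}

%=====================================================================
\section{Introduction}

State minimization asks for a smallest system that the chosen observations cannot tell apart from a given one. For a crisp Kripke model observed through modal formulas, it suffices to discard unreachable states and merge bisimilar ones. For a fuzzy Kripke model, the answer depends on the algebra of truth values.

That algebra is often not a chain. A degree may record several criteria, the opinions of several sources, or the configurations in which a transition is enabled. One state of a small model can then imitate several dissimilar states, each on a different part of the lattice. In this work, we determine exactly when this is possible and, for finite lattices, when an optimal arrangement can be found efficiently.

\subsection{Related work}

Our starting point is the work of Nguyen~\cite{Ng26}, which concerns complete residuated \emph{chains} with right-continuous multiplication. He shows that the quotient by the greatest fuzzy auto-bisimulation is minimal for global assertions if the logic has disjunction, and for local assertions if it has the universal program. For local assertions without the universal program, he gives a minimization algorithm under the further assumption that $a\otimes b<a$ whenever $a>0$ and $b<1$. Earlier results treat the G\"odel structure~\cite{NN19,Ng27} and logics with the Baaz projection~\cite{Ng24}. For crisp models, Bustan and Grumberg~\cite{BG03} minimize up to simulation equivalence by removing dominated successors. The minimal supports of Section~\ref{sec:local} generalize the pruning steps of~\cite{BG03,Ng26}.

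Several works are relevant to non-linear lattices.
\begin{itemize}
\item Das, Ray and Mali~\cite{DRM26} consider finite Heyting algebras, crisp accessibility relations and a language with exact truth-value tests. Their quotient is minimal among surjective reductions.
\item Beohar et al.~\cite{BKKS17} study bisimilarity of transition systems labeled by a finite distributive lattice.
\item Belder, ter Beek and de Vink~\cite{BBV15} reduce graph coloring to the minimization of feature transition systems. The features are part of their input, and only ``coherent'' bisimulations are allowed. They observe that this restriction can prevent a smallest system from being found.
\item Atserias and Kolaitis~\cite{AK21} prove that global consistency of bags over a fixed schema is tractable for acyclic schemas and NP-complete otherwise. Our first hardness proof follows their idea of stretching a problem on a triangle along a longer cycle.
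\end{itemize}

\subsection{Motivation}

The methods of~\cite{Ng26} keep or merge states of the input. Both can fail to give a minimal model over the four-element Boolean algebra (Examples~\ref{ex:global} and~\ref{ex:local}). So one needs to know what replaces them, and which property of the lattice decides whether minimization is easy. We know of no earlier classification of this kind. In addition, \cite{Ng26} asks for minimization with respect to positive and positive existential formulas.

\subsection{Our contributions}

We call the poset of join-prime idempotents of a residuated lattice its \emph{spectrum}. Our structural results hold for \emph{tame} lattices (Definition~\ref{def:tame}). These include all finite residuated lattices, all complete right-continuous residuated chains, and finite products of such lattices.

Over a tame lattice, we show that the least number of states needed to preserve local assertions without the universal program is the chromatic number of an explicit graph (Theorem~\ref{thm:local}). This holds for the full logic and for both positive fragments, so it answers the question of~\cite{Ng26} for such assertions. The graph is perfect if the spectrum has no crown (Theorem~\ref{thm:perfect}). For the full logic, we express the other two minimization problems as covering problems (Theorems~\ref{thm:global} and~\ref{thm:U}).

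Our main results are Theorems~\ref{thm:dich1} and~\ref{thm:dich2}. For each fixed finite residuated lattice, they give the following classification, in the terms of Definition~\ref{def:shape}.
\begin{center}
\begin{tabular}{llll}
\hline
Assertions preserved & Logic & Polynomial if the spectrum & Otherwise\\
\hline
local, without $U$ & full, positive, pos.\ existential & has no crown & NP-complete\\
global, or local with $U$ & full & is consecutive & NP-complete\\
\hline
\end{tabular}
\end{center}
Minimality always refers to \emph{all} models over the given lattice, not only to quotients or submodels.

\subsection{The structure of this work}

Section~\ref{sec:prel} fixes the setting. Section~\ref{sec:glue} gives the construction behind all our upper bounds. Sections~\ref{sec:global} and~\ref{sec:local} treat global and local assertions. Section~\ref{sec:compl} proves the dichotomies, and Section~\ref{sec:conc} discusses their scope.

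%=====================================================================
\section{Preliminaries}\label{sec:prel}

\subsection{Residuated lattices and their spectra}

A \emph{residuated lattice} $\mL=\langle L,\le,\otimes,\fto,0,1\rangle$ is a bounded lattice with a commutative monoid operation $\otimes$, whose unit is the top element $1$, such that $a\otimes b\le c$ iff $a\le(b\fto c)$. We assume that $\mL$ is complete and $0\ne1$. We usually write $ab$ for $a\otimes b$. Multiplication distributes over all joins, and $ab\le a\wedge b$. We put $(a\Leftrightarrow b)=(a\fto b)\wedge(b\fto a)$.

\begin{definition}\label{def:tame}\em
An element $e$ is \emph{idempotent} if $ee=e$. A \emph{prime} is an idempotent $q\neq0$ such that $q\le a\vee b$ implies $q\le a$ or $q\le b$, for all $a,b\in L$. The \emph{spectrum} of $\mL$ is the poset of its primes. We call $\mL$ \emph{right-continuous} if
\[ a\otimes\bigwedge D=\bigwedge_{d\in D}ad \qquad\text{and}\qquad a\vee\bigwedge D=\bigwedge_{d\in D}(a\vee d) \]
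for all $a\in L$ and all non-empty downward directed $D\subseteq L$. We call $\mL$ \emph{tame} if it is right-continuous and each idempotent is a finite (possibly empty) join of primes.\myend
\end{definition}

Right-continuity has the following consequence. If $X$ is finite, $b_x\in L$ for $x\in X$, and $\mathcal D$ is a non-empty downward directed family of functions $X\to L$, then
\begin{equation}\label{eq:cont}
\bigwedge_{f\in\mathcal D}\ \bigvee_{x\in X} b_x f(x)=\bigvee_{x\in X}\Big(b_x\otimes\bigwedge_{f\in\mathcal D}f(x)\Big).
\end{equation}
To see this, move the meets on the right outward one at a time and use directedness.

\begin{lemma}\label{lem:idem}
Let $e$ be idempotent.
\begin{enumerate}[(a)]
\item Joins and finite products of idempotents are idempotent. If $e\le a$, then $ea=e$. If $e\le a$ and $e\le b$, then $e\le ab$.
\item We have $e\le(a\Leftrightarrow b)$ iff $ea=eb$. This relation between $a$ and $b$ is a congruence for $\wedge,\vee,\otimes,\fto$.
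\item If $\mL$ is right-continuous, then $a^\omega=\bigwedge_{n\ge1}a^n$ is idempotent, and so is the meet of any non-empty downward directed set of idempotents.
\end{enumerate}
\end{lemma}

\begin{proof}
Assertion (a) follows from distributivity and monotonicity. In (b), $e\le(a\Leftrightarrow b)$ means $ea\le b$ and $eb\le a$, which by idempotence is equivalent to $ea=eb$. Compatibility with $\vee$ and $\otimes$ is immediate. If $ea=ea'$ and $eb=eb'$, then $e(a\wedge b)\le a'\wedge b'$ and $e(a\fto b)a'=ea(a\fto b)\le eb\le b'$. Together with the symmetric inequalities, this handles $\wedge$ and $\fto$. For (c), right-continuity gives $a^\omega a^\omega=\bigwedge_{m,n}a^{m+n}=a^\omega$ and $(\bigwedge D)^2=\bigwedge_{d,d'\in D}dd'=\bigwedge D$.\myend
\end{proof}

\begin{proposition}
Finite residuated lattices, complete residuated chains with right-continuous multiplication, and finite products of tame lattices are tame.
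\end{proposition}

\begin{proof}
A finite lattice is right-continuous because its non-empty downward directed subsets have least elements. It remains to show that an idempotent $q\ne0$ is prime if it is not a join of two smaller idempotents. Let $q\le a\vee b$, and choose $n$ such that $a^n$ and $b^n$ are idempotent. Then $q=q^{2n}\le a^n\vee b^n$, so $q=qa^n\vee qb^n$. One of these two idempotents equals $q$, whence $q\le a$ or $q\le b$.

In a complete chain, the law for $\vee$ always holds and every non-zero idempotent is prime. Products are handled coordinatewise.\myend
\end{proof}

\emph{From now on, $\mL$ is tame.} Write $1$ as a join of finitely many pairwise incomparable primes. Every prime lies below one of them, so these are exactly the maximal primes.

\begin{definition}\label{def:shape}\em
A \emph{crown} consists of primes $q_1,\dots,q_r,t_1,\dots,t_r$, with $r\ge3$, such that $q_i\le t_j$ iff $i\in\{j,j+1\}$, where indices are taken modulo $r$. The spectrum is \emph{consecutive} if the maximal primes can be listed so that, for each prime $q$, the maximal primes $t\ge q$ form an interval of the list.\myend
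\end{definition}

The definition implies that the $2r$ members of a crown are distinct and that $t_1,\dots,t_r$ are pairwise incomparable.

\subsection{Fuzzy modal logics}

A signature consists of finite sets $\Sigma_A$ of actions, $\Sigma_P$ of propositions, $\Sigma_S$ of state names, and $\Sigma_O\subseteq\Sigma_S$ of nominals. A \emph{(fuzzy Kripke) model} $\mM$ has a non-empty domain $\Delta^\mM$. It interprets each $p\in\Sigma_P$ by a map $\Delta^\mM\to L$, each $\sigma\in\Sigma_A$ by a map $\Delta^\mM\times\Delta^\mM\to L$, and each $s\in\Sigma_S$ by a state $s^\mM$. All models below are finite. This loses nothing, since an infinite model is never smaller than the input. We regard different models as disjoint and omit the superscript $\mM$ from truth values.

Fix $\Phi\subseteq\{C,O,U\}$. The \emph{basic programs} are the actions, their converses $\sigma^-$ if $C\in\Phi$, and the universal program $U$ if $U\in\Phi$. Here $\sigma^-(x,y)=\sigma(y,x)$ and $U(x,y)=1$. The \emph{basic formulas} are the propositions and, if $O\in\Phi$, the nominals. A nominal $s$ has value $1$ at $s^\mM$ and $0$ elsewhere. If $O\in\Phi$ and $s\in\Sigma_O$, we call $s^\mM$ a \emph{nominal state}.

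We consider three logics, in which $a$ ranges over $L$ and $\alpha$ over basic programs.
\begin{itemize}
\item The \emph{positive existential} logic $\fK^\exists$ is generated from the constants $a$ and the basic formulas by $\varphi\wedge\psi$, $a\to\varphi$ and $\dia\alpha\varphi$.
\item The \emph{positive} logic $\fK^+$ adds $\varphi\vee\psi$, $a\otimes\varphi$ and $[\alpha]\varphi$ to these constructors, as in~\cite{FDSML}.
\item The \emph{full} logic $\fK$ adds $\varphi\to a$ to the constructors of $\fK^\exists$.
\end{itemize}
Connectives are evaluated pointwise, with $\to$ read as $\fto$. For $x\in\Delta^\mM$,
\[ (\dia\alpha\varphi)(x)=\bigvee_{y\in\Delta^\mM}\alpha(x,y)\varphi(y),\qquad ([\alpha]\varphi)(x)=\bigwedge_{y\in\Delta^\mM}(\alpha(x,y)\fto\varphi(y)). \]

An \emph{enrichment} of one of these logics adds any of $\vee$, $a\otimes\varphi$ and the program constructors $\cup,\circ,*$. The latter denote join, $\bigvee$-$\otimes$ composition and reflexive-transitive closure. An enrichment of $\fK$ may also add $[\alpha]\varphi$ and, if $\otimes=\wedge$, implications $\varphi\to\psi$ and tests $\varphi?$. With converses pushed down to actions, all logics of~\cite{Ng26} are enrichments of $\fK$. Proposition~\ref{prop:HM} and Lemma~\ref{lem:global} show that enrichments do not change any of the minimization problems that we study.

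Let $\mF$ be one of the three logics. A model $\mMp$ is a \emph{reduction of $\mM$ preserving local assertions} if $\varphi(s^\mM)=\varphi(s^\mMp)$ for all $\varphi\in\mF$ and $s\in\Sigma_S$. In this context we assume $\Sigma_S\ne\emptyset$. A \emph{global assertion} of a model is a formula with value $1$ at every state, and $\mMp$ is a \emph{reduction of $\mM$ preserving global assertions} if the two models have the same ones. A reduction of either kind is \emph{minimal} if no reduction of that kind has fewer states.

\subsection{Fuzzy simulations and bisimulations}

For states $x,y$ of the same or different models, define
\[ S(x,y)=\bigwedge_{\varphi\in\mF}(\varphi(x)\fto\varphi(y)),\qquad E(x,y)=S(x,y)\wedge S(y,x). \]
Write $Z^-(x,y)=Z(y,x)$. A \emph{direction} is $S$ or, if $\mF\ne\fK^\exists$, also $S^-$. Every direction $T$ satisfies
\[ T(x,x)=1,\qquad T(x,y)T(y,z)\le T(x,z),\qquad E(x,y)=T(x,y)\wedge T(y,x). \]
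The first two laws also hold for $E$. If $\mF=\fK$, the formulas $\varphi\to a$ with $a=\varphi(x)$ show that $S=S^-=E$.

For a prime $q$, write $x\equiv_q y$ if $q\le E(x,y)$. This is an equivalence relation. For idempotents $e,f$, the idempotent $ef$ is the join of the primes below both $e$ and $f$. Hence
\begin{equation}\label{eq:agree}
ef\le E(x,y)\quad\text{iff}\quad x\equiv_q y\text{ for every prime $q$ with $q\le e$ and $q\le f$}.
\end{equation}

A fuzzy relation $Z$ between $\mM$ and $\mMp$ satisfies the \emph{forth condition} for $\alpha$ if
\begin{equation}\label{eq:forth}
Z(x,x')\,\alpha(x,y)\le\bigvee_{y'\in\Delta^\mMp}\alpha(x',y')\,Z(y,y')
\end{equation}
for all $x,y\in\Delta^\mM$ and $x'\in\Delta^\mMp$ (cf.~\cite{CIDB12}). It is a \emph{simulation} if~\eqref{eq:forth} holds for all basic $\alpha$ and $Z(x,x')\varphi(x)\le\varphi(x')$ for all basic $\varphi$. A simulation $Z$ is a \emph{directed simulation} if $Z^-$ also satisfies the forth conditions, and a \emph{bisimulation} if $Z^-$ is a simulation. Over chains, these are the notions used in~\cite{FDSML,Ng26}.

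The next proposition adapts the arguments of~\cite{FBSML,FDSML}. We include a proof because we do not assume linearity. For a state $y$ and a finite set $\Psi\subseteq\mF$, put $\xi_{y,\Psi}=\bigwedge_{\varphi\in\Psi}(\varphi(y)\to\varphi)$, where $\varphi(y)$ is a constant. These formulas decrease as $\Psi$ grows, and
\begin{equation}\label{eq:xi}
\xi_{y,\Psi}(y)=1,\qquad \bigwedge_\Psi\xi_{y,\Psi}(z)=S(y,z).
\end{equation}

\begin{proposition}\label{prop:HM}
Between any two models, $S$ is the greatest simulation, directed simulation or bisimulation, according as $\mF$ is $\fK^\exists$, $\fK^+$ or $\fK$. In particular, every direction satisfies~\eqref{eq:forth} for all basic programs. Enriching $\mF$ does not change $S$.
\end{proposition}

\begin{proof}
Since $\alpha(x,y)\le(\dia\alpha\xi_{y,\Psi})(x)$, we have $S(x,x')\alpha(x,y)\le\bigvee_{y'}\alpha(x',y')\xi_{y,\Psi}(y')$. Taking the meet over $\Psi$ and using~\eqref{eq:cont} and~\eqref{eq:xi} gives~\eqref{eq:forth} for $S$. For $\fK$, we have $S^-=S$. For $\fK^+$, let $\psi=\bigvee_{y'}(\alpha(x',y')\otimes\xi_{y',\Psi})$. Then $([\alpha]\psi)(x')=1$, so $S(x',x)\le([\alpha]\psi)(x)$ and $S(x',x)\alpha(x,y)\le\psi(y)$. The meet over $\Psi$ gives~\eqref{eq:forth} for $S^-$. Thus $S$ is a relation of the stated kind.

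Let $Z$ be any relation of that kind. It suffices to prove $Z(x,x')\varphi(x)\le\varphi(x')$ for all formulas of any enrichment. We use induction, for $\fK$ simultaneously for $Z$ and $Z^-$. Condition~\eqref{eq:forth} says $Z^-\circ\alpha\le\alpha\circ Z^-$, so it passes to $\cup$, $\circ$ and $*$. The modal steps follow from
\begin{align*}
Z(x,x')\,\alpha(x,y)\,\varphi(y)&\le\textstyle\bigvee_{y'}\alpha(x',y')\,Z(y,y')\,\varphi(y)\le(\dia\alpha\varphi)(x'),\\
Z(x,x')\,\alpha(x',y')\,([\alpha]\varphi)(x)&\le\textstyle\bigvee_{y}Z(y,y')\,\alpha(x,y)\,([\alpha]\varphi)(x)\le\varphi(y').
\end{align*}
The steps for $\wedge$, $\vee$, $a\otimes\varphi$ and $a\to\varphi$ are immediate, and $\varphi\to a$ uses the hypothesis for $Z^-$. If $\otimes=\wedge$, then $Z(x,x')$ is idempotent. This gives~\eqref{eq:forth} for tests, and Lemma~\ref{lem:idem}(b) handles $\varphi\to\psi$.\myend
\end{proof}

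For a fixed finite $\mL$, it follows that $S$ and $E$ can be computed in polynomial time. Start with $Z=1$ everywhere, and repeatedly lower an entry as far as a violated condition forces by residuation. The invariant $S\le Z$ is maintained, and each entry drops fewer than $|L|$ times.

%=====================================================================
\section{Gluing states of a fuzzy Kripke model}\label{sec:glue}

Let $\mM$ be a model and $Y$ a finite non-empty set. Let $H:\Delta^\mM\times Y\to L$ take idempotent values, and put $h(x)=\bigvee_{u\in Y}H(x,u)$. Informally, $H(x,u)$ is the part of the lattice on which $u$ should imitate $x$. Define a model $\mM_H$ with domain $Y$ by
\[ p(u)=\bigvee_x H(x,u)\,p(x),\qquad \sigma(u,v)=\bigvee_{x,y}H(x,u)\,\sigma(x,y)\,H(y,v). \]
The interpretation of names is specified in each application.

\begin{lemma}\label{lem:glue}
Suppose that, for all $x,y,z\in\Delta^\mM$ and $u\in Y$:
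\begin{enumerate}
\item[\rm(G1)] $H(x,u)H(y,u)\le E(x,y)$;
\item[\rm(G2)] $h(x)\alpha(x,z)\le\bigvee_{w\in\Delta^\mM} h(w)\alpha(x,w)T(z,w)$ for every basic program $\alpha$ and direction $T$;
\item[\rm(G3)] if $O\in\Phi$, $s\in\Sigma_O$ and $H(x,u)\ne0$, then $x=s^\mM$ iff $u=s^{\mM_H}$;
\item[\rm(G4)] if $U\in\Phi$, then $\bigvee_{w}H(w,u)=1$.
\end{enumerate}
Then $H(x,u)\le E(x,u)$ for all $x\in\Delta^\mM$ and $u\in Y$.
\end{lemma}

\begin{proof}
We prove $H(x,u)\varphi(x)=H(x,u)\varphi(u)$ for all $x,u$, by induction on $\varphi$. Write $e=H(x,u)$, so that $eh(x)=e$. It is enough to show $e\varphi(x)\le\varphi(u)$ and $e\varphi(u)\le\varphi(x)$.

For a proposition, the first inequality holds by definition, and (G1) gives $ep(u)\le\bigvee_wE(x,w)p(w)\le p(x)$. Nominals are handled by (G3), and constants and connectives by Lemma~\ref{lem:idem}(b).

The equation defining $\sigma(u,v)$ holds for every basic program $\alpha$; for $U$ this is due to (G4). Hence the induction hypothesis gives
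\[ (\dia\alpha\varphi)(u)=\bigvee_{w,y}H(w,u)\,\alpha(w,y)\,h(y)\,\varphi(y). \]
By (G1), $e\,(\dia\alpha\varphi)(u)\le\bigvee_wE(x,w)(\dia\alpha\varphi)(w)\le(\dia\alpha\varphi)(x)$. Conversely, (G2) with $T=S$ gives, for every $z$,
\[ e\,\alpha(x,z)\varphi(z)\le\bigvee_y e\,h(y)\alpha(x,y)S(z,y)\varphi(z)\le\bigvee_y e\,\alpha(x,y)h(y)\varphi(y)\le(\dia\alpha\varphi)(u). \]

Now let $\psi=[\alpha]\varphi$. For every $v\in Y$, (G1) and the induction hypothesis give
\[ e\,\psi(x)\alpha(u,v)\le\bigvee_{w,y}\psi(w)\alpha(w,y)H(y,v)\le\bigvee_y\varphi(y)H(y,v)\le\varphi(v). \]
Thus $e\psi(x)\le\psi(u)$. For every $z\in\Delta^\mM$, (G2) with $T=S^-$ and the idempotence of $H(y,v)$ give
\begin{align*}
e\,\psi(u)\alpha(x,z)&\le\bigvee_{y,v}\psi(u)\,e\,\alpha(x,y)H(y,v)S(y,z)
\le\bigvee_{y,v}\psi(u)\,\alpha(u,v)H(y,v)S(y,z)\\
&\le\bigvee_{y,v}\varphi(v)H(y,v)S(y,z)\le\bigvee_y\varphi(y)S(y,z)\le\varphi(z).
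\end{align*}
Thus $e\psi(u)\le\psi(x)$.\myend
\end{proof}

%=====================================================================
\section{Minimizing while preserving global assertions}\label{sec:global}

In this section, $\mF=\fK$, and $t_1,\dots,t_k$ are the maximal primes.

\begin{definition}\em
A \emph{section} of $\mM$ is a tuple $u=(u_1,\dots,u_k)$ of states such that $t_it_j\le E(u_i,u_j)$ for all $i,j$, and such that $u$ is constant if it contains a nominal state. A \emph{cover} is a set $Y$ of sections such that, for every state $x$ and every $i$, some $u\in Y$ has $u_i\equiv_{t_i}x$.\myend
\end{definition}

The constant tuples always form a cover.

\begin{example}\label{ex:global}\em
Let $\mL$ be the Boolean algebra $\{0,a,b,1\}$, whose primes are $a$ and $b$, and let $\Phi=\emptyset$. Let $\mM$ have no transitions and four states $x_c$, $c\in L$, with $p(x_c)=c$. No two states are equivalent, so the quotient has four states. However, the constant sections at $x_0$ and $x_1$ form a cover. By the theorem below, two states suffice.\myend
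\end{example}

\begin{lemma}\label{lem:global}
The following are equivalent, where $x$ ranges over $\Delta^\mM$ and $x'$ over $\Delta^\mMp$:
\begin{enumerate}[(a)]
\item $\mM$ and $\mMp$ have the same global assertions in $\fK$ (or in any given enrichment);
\item $\bigvee_x\varphi(x)=\bigvee_{x'}\varphi(x')$ for all $\varphi\in\fK$;
\item $\bigvee_{x'}E(x,x')=1$ for all $x$, and $\bigvee_xE(x,x')=1$ for all $x'$.
\end{enumerate}
\end{lemma}

\begin{proof}
The formula $\varphi\to a$ is a global assertion of $\mM$ iff $\bigvee_x\varphi(x)\le a$. So (a) implies (b). From (b) we get $\bigvee_{x'}\xi_{x,\Psi}(x')=1$. Taking the meet over $\Psi$ gives the first half of (c), and the second is symmetric. Assume (c), and let $\varphi$ be a global assertion of $\mM$ in any enrichment. By Proposition~\ref{prop:HM}, $\varphi(x')\ge\bigvee_xE(x,x')\varphi(x)=1$. By symmetry, (a) follows.\myend
\end{proof}

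\begin{theorem}\label{thm:global}
Let $\mL$ be tame. The number of states of a minimal reduction of $\mM$ preserving global assertions in $\fK$ equals the least size of a cover. A smallest cover $Y$ yields the minimal reduction $\mM_H$, where $H(x,u)=\bigvee\{t_i\mid x\equiv_{t_i}u_i\}$.
\end{theorem}

\begin{proof}
Let $\mMp$ be a reduction. By Lemma~\ref{lem:global}(c) and primeness, for each $x'\in\Delta^\mMp$ we can choose $u_1,\dots,u_k\in\Delta^\mM$ with $u_i\equiv_{t_i}x'$. Then $t_it_j\le E(u_i,x')E(x',u_j)\le E(u_i,u_j)$. If $O\in\Phi$ and $s\in\Sigma_O$, then $u_i=s^\mM$ iff $x'=s^\mMp$, since $t_i\ne0$. So the tuple is a section. For all $x$ and $i$, some $x'$ satisfies $x\equiv_{t_i}x'$. Hence the chosen sections form a cover of size at most $|\Delta^\mMp|$.

Conversely, let $Y$ be a cover. A nominal state is alone in its $\equiv_{t_i}$-class, so its constant section belongs to $Y$. If $O\in\Phi$, interpret each nominal by that section. Interpret the remaining names arbitrarily. Then (G3) holds. If $x\equiv_{t_i}u_i$ and $y\equiv_{t_j}u_j$, then
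\[ t_it_j=t_i(t_it_j)t_j\le E(x,u_i)E(u_i,u_j)E(u_j,y)\le E(x,y), \]
which gives (G1). Since $Y$ is a cover, $h=1$ everywhere, and (G2) follows by taking $w=z$. Finally, $H(u_i,u)\ge t_i$, so $\bigvee_xH(x,u)=1$, which gives (G4). Lemma~\ref{lem:glue} now yields condition (c) of Lemma~\ref{lem:global} for $\mM$ and $\mM_H$.\myend
\end{proof}

Over a chain we have $k=1$, and a smallest cover picks one state from each $\equiv_1$-class. This recovers the minimum found in~\cite{Ng26}, without requiring disjunction.

%=====================================================================
\section{Minimizing while preserving local assertions}\label{sec:local}

By definition, $\mMp$ preserves the local assertions of $\mM$ iff $E(s^\mM,s^\mMp)=1$ for all $s\in\Sigma_S$.

\subsection{Case $U\in\Phi$}

A cover is \emph{named} if, for each $s\in\Sigma_S$, it contains a section $u$ with $u_i\equiv_{t_i}s^\mM$ for all $i$.

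\begin{theorem}\label{thm:U}
Let $\mL$ be tame and $U\in\Phi$. The number of states of a minimal reduction of $\mM$ preserving local assertions in $\fK$ equals the least size of a named cover.
\end{theorem}

\begin{proof}
Let $\mMp$ be a reduction. Evaluating $\dia U\varphi$ at a named state gives Lemma~\ref{lem:global}(b). So the first part of the preceding proof yields a cover of size at most $|\Delta^\mMp|$. The sections chosen for the states $s^\mMp$ show that it is named.

Conversely, given a named cover, use the model $\mM_H$ of that proof and interpret each $s$ by a section provided for it. For a nominal state this is necessarily its constant section. Then $E(s^\mM,s^{\mM_H})\ge H(s^\mM,s^{\mM_H})=1$.\myend
\end{proof}

\subsection{Case $U\notin\Phi$}

Here $\mF$ is any of the three logics. We first identify what every reduction must contain. For $x\in\Delta^\mM$ and an idempotent $e$, say that a state $x'$ of another model \emph{realizes} $(x,e)$ if $e\le E(x,x')$.

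\begin{definition}\em
Let $x\in\Delta^\mM$, let $e$ be idempotent, $\alpha$ a basic program and $T$ a direction. A \emph{support} for $(x,e,\alpha,T)$ is a map $g$ from $\Delta^\mM$ to the idempotents below $e$ such that
\begin{equation}\label{eq:supp}
e\,\alpha(x,z)\le\bigvee_{w\in\Delta^\mM}g(w)\,\alpha(x,w)\,T(z,w)\qquad\text{for all }z\in\Delta^\mM.
\end{equation}
A \emph{minimal support} is one that is minimal in the pointwise order.\myend
\end{definition}

The constant map $e$ is a support. By~\eqref{eq:cont} and Lemma~\ref{lem:idem}(c), so is the meet of any non-empty chain of supports. Hence minimal supports exist by Zorn's lemma.

The following lemma is the key to the lower bound. Its proof uses an absorption argument like that of Nakayama's lemma, and does not need the lattice to be distributive.

\begin{lemma}\label{lem:key}
Suppose that $x'\in\Delta^\mMp$ realizes $(x,e)$ and that $g$ is a minimal support for $(x,e,\alpha,T)$. Then, for every $y\in\Delta^\mM$ and every prime $q\le g(y)$, some state of $\mMp$ realizes $(y,q)$.
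\end{lemma}

\begin{proof}
Put $a(w)=g(w)\alpha(x,w)$ for $w\in\Delta^\mM$, and let
\[ b=\bigvee_{w\ne y}a(w)\,T(y,w),\qquad c=\bigvee_{y'\in\Delta^\mMp}T(y,y')\,T(y',y). \]
We have $e\le T(x,x')$ and $e\le T(x',x)$. Apply~\eqref{eq:forth} from $x$ to $x'$, then~\eqref{eq:forth} from $x'$ to $x$, and then~\eqref{eq:supp} with transitivity:
\begin{align*}
a(y)\le e^3\alpha(x,y)&\le\bigvee_{y'}e^2\,\alpha(x',y')\,T(y,y')
\le\bigvee_{y',z}e\,\alpha(x,z)\,T(y,y')\,T(y',z)\\
&\le\bigvee_{y',w}a(w)\,T(y,y')\,T(y',w)\ \le\ b\vee a(y)\,c.
\end{align*}
Substituting this inequality into itself gives $a(y)\le b\vee a(y)c^n$ for every $n\ge1$. By right-continuity, $a(y)\le b\vee a(y)c^\omega$. Consequently, for every $z$,
\[ a(y)\,T(z,y)\le\bigvee_{w\ne y}a(w)\,T(z,w)\ \vee\ c^\omega a(y)\,T(z,y). \]
So replacing $g(y)$ by the idempotent $g(y)c^\omega$ gives another support. By minimality, $g(y)=g(y)c^\omega\le c$. Since $q$ is prime and $\mMp$ is finite, $q\le T(y,y')T(y',y)\le E(y,y')$ for some $y'$.\myend
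\end{proof}

Algorithm~\ref{alg} collects the pairs that this lemma forces every reduction to realize. We call the members of its final set $R$ \emph{demands}. The \emph{conflict graph} $G$ has vertex set $R$, and
\[ (x,e)\text{ and }(y,f)\text{ are adjacent}\quad\text{iff}\quad ef\not\le E(x,y). \]
The results below hold for all choices made by the algorithm. Over an arbitrary tame lattice it is a mathematical construction; effectiveness is discussed in Section~\ref{sec:compl}.

\begin{algorithm}[t]
\caption{Minimization preserving local assertions in $\mF$, for $U\notin\Phi$\label{alg}}
\Input{a model $\mM$ and the relation $S$ on $\Delta^\mM$.}
\Output{a minimal reduction of $\mM$ preserving local assertions in $\mF$.}
$R:=\{(s^\mM,1)\mid s\in\Sigma_S\}$\;
\While{$R$ has an unprocessed member $(x,e)$}{
  mark $(x,e)$ as processed\;
  \ForEach{basic program $\alpha$ and direction $T$}{
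    choose a minimal support $g$ for $(x,e,\alpha,T)$\;
    write each $g(y)$ as the join of a finite set $P_y$ of primes\;
    \ForEach{$y\in\Delta^\mM$ and $q\in P_y$}{
      \lIf{no $(y,f)\in R$ has $q\le f$}{add $(y,q)$ to $R$}
    }
  }
}
choose a proper coloring $\kappa:R\to Y$ of the conflict graph with $|Y|$ least\;
$H(x,u):=\bigvee\{e\mid (x,e)\in R,\ \kappa(x,e)=u\}$, for $x\in\Delta^\mM$ and $u\in Y$\;
\Return{$\mM_H$, with $s^{\mM_H}=\kappa(s^\mM,1)$ for $s\in\Sigma_S$}\;
\end{algorithm}

\begin{example}\label{ex:local}\em
Take $\mL$ and $\Phi$ as in Example~\ref{ex:global}, and $\mF=\fK$. Let $\mM$ have a named state $x$ and two other states $y_a,y_b$. Its non-zero values are $\sigma(x,y_a)=p(y_a)=a$ and $\sigma(x,y_b)=p(y_b)=b$. The demands are $(x,1)$, $(y_a,a)$ and $(y_b,b)$. The last two are not adjacent, since $ab=0$. The algorithm therefore replaces $y_a$ and $y_b$ by one state $y$ with $\sigma(x,y)=p(y)=1$. Yet $E(y_a,y_b)=0$, and $y$ is equivalent to no state of $\mM$.\myend
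\end{example}

\begin{theorem}\label{thm:local}
Let $\mL$ be tame, $U\notin\Phi$ and $\mF\in\{\fK^\exists,\fK^+,\fK\}$. Then Algorithm~\ref{alg} terminates and returns a minimal reduction of $\mM$ preserving local assertions in $\mF$. Its number of states is the chromatic number $\chi(G)$.
\end{theorem}

\begin{proof}
Regard each added pair as a child of the pair being processed. Every pair has finitely many children. Second components weakly decrease along a branch, so the test before insertion prevents a state from occurring twice on a branch. Hence $R$ is finite.

Let $\mMp$ be any reduction. It realizes the initial demands. By Lemma~\ref{lem:key} and induction, it realizes all demands. Color each demand by a state that realizes it. If $(x,e)$ and $(y,f)$ receive the same color $x'$, then $ef\le E(x,x')E(x',y)\le E(x,y)$. So the coloring is proper, and $|\Delta^\mMp|\ge\chi(G)$.

We now check Lemma~\ref{lem:glue} for the output. Condition (G1) holds because $\kappa$ is proper. We have $h(x)=\bigvee\{e\mid(x,e)\in R\}$, and every chosen support satisfies $g\le h$. Taking the join of~\eqref{eq:supp} over all demands $(x,e)$ on $x$ gives (G2). For (G3), let $s^\mM$ be a nominal state. The only demand on it is $(s^\mM,1)$. This demand is adjacent to every demand $(x,e)$ with $x\ne s^\mM$, since $E(x,s^\mM)=0\ne e$. So (G3) holds, and (G4) is vacuous. Thus $E(s^\mM,s^{\mM_H})\ge H(s^\mM,s^{\mM_H})=1$ for all $s\in\Sigma_S$.\myend
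\end{proof}

Next we show that, without crowns, the conflict graph has a special structure. A graph is \emph{weakly chordal} if neither it nor its complement has an induced cycle of length at least five. Such graphs are perfect~\cite{Hay85} and can be optimally colored in polynomial time~\cite{HHM89}.

We need one more known fact. Let $\mathcal A$ be a family of subsets of a finite non-empty set. A \emph{special cycle} consists of $r\ge3$ distinct points in cyclic order and $r$ members of $\mathcal A$ whose intersections with the set of these points are exactly the $r$ consecutive pairs. If $\mathcal A$ has no special cycle, then it has a \emph{nest point}, that is, a point such that the members containing it form a chain under inclusion~\cite{BK80} (see also~\cite{BB16}).

\begin{theorem}\label{thm:perfect}
Under the assumptions of Theorem~\ref{thm:local}, suppose that the spectrum has no crown. Then $G$ is weakly chordal. Consequently, the number of states of a minimal reduction equals the largest number of pairwise adjacent demands.
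\end{theorem}

\begin{proof}
Let $V\subseteq R$. For each prime $q$, put $A_q=\{(x,e)\in V\mid q\le e\}$, and let $\mathcal A$ be the family of these sets. Say that $(x,e),(y,f)\in A_q$ \emph{agree at $q$} if $x\equiv_qy$. By~\eqref{eq:agree}, two members of $V$ are adjacent iff, for some $q$, both lie in $A_q$ and they disagree at $q$.

The family $\mathcal A$ has no special cycle. Indeed, a demand $(x,e)$ on such a cycle misses one of its sets, so $e\ne1$ and $e$ is prime. These primes and the primes indexing the sets would form a crown.

Now identify $V$ with $\mathbb Z_\ell$, where $\ell\ge5$. An \emph{arc} is a set of cyclically consecutive points. We exclude two cases.

\smallskip\noindent\emph{Case 1: the adjacent pairs in $V$ are exactly the consecutive pairs.}
Let $i$ and $i+1$ disagree at $q$. Any other member of $A_q$ disagrees with one of them, so it is $i-1$ or $i+2$. These cannot both lie in $A_q$, since successive terms of the sequence $i+1,\,i-1,\,i+2,\,i$ are non-adjacent and would all agree at $q$. So every edge of the cycle lies in a member of $\mathcal A$ that is an arc of two or three points.

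Choose a minimal family $B_1,\dots,B_r$ of such arcs covering all edges. As $\ell\ge5$, we have $r\ge3$. No point lies in three of these arcs, since the edges of one would be covered by the other two. Their first points $b_1,\dots,b_r$ are distinct, and we may assume that they are in cyclic order.

The edge entering $b_j$ lies in some $B_i$ with $i\ne j$. If $i\ne j-1$, then $B_i=\{b_i,b_{j-1},b_j\}$, and $b_j$ lies in the three arcs $B_i,B_{j-1},B_j$. Hence $i=j-1$, and $b_j$ lies in exactly $B_{j-1}$ and $B_j$. This gives a special cycle, a contradiction.

\smallskip\noindent\emph{Case 2: the non-adjacent pairs in $V$ are exactly the consecutive pairs.}
Say that a set \emph{separates} two points if it contains both but contains neither of the two arcs joining them. Any two distinct non-consecutive points disagree at some $q$. They are separated by $A_q$, because consecutive points of $A_q$ agree at $q$.

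We may assume that $0$ is a nest point. Let $I=\{2,3,\dots,-2\}$. For each $v\in I$ choose a member of $\mathcal A$ separating $0$ and $v$, and let $B$ be the largest of these sets. It contains $I\cup\{0\}$ and separates $0$ from a point of $I$. Hence $B=V\setminus\{1,-1\}$. It follows that
\begin{quote}
$(*)$ two members of $\mathcal A$ that both contain $1$, or both contain $-1$, have comparable intersections with $B$.
\end{quote}
Otherwise they would form a special cycle of length three with $B$.

For each $v\in I\setminus\{2\}$ choose a member separating $1$ and $v$. By $(*)$, one of them, $A$, has the largest intersection with $B$. Thus $A$ contains $1$ and $I\setminus\{2\}$. Since it separates $1$ from a point of $I\setminus\{2\}$, it misses $2$. Symmetrically, some $A'\in\mathcal A$ contains $-1$ and $I\setminus\{-2\}$, and misses $-2$. The sets $A\cap B$ and $A'\cap B$ are incomparable. So $(*)$ gives $-1\notin A$ and $1\notin A'$.

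Finally, let $D\in\mathcal A$ separate $1$ and $-1$, so that $I\not\subseteq D$. If $2\in D$, then $(*)$ forces $A\cap B\subseteq D$, whence $I\subseteq D$. Thus $2\notin D$, and symmetrically $-2\notin D$. The points $1,-2,2,-1$ and the sets $A,B,A',D$ now form a special cycle, a contradiction.

\smallskip
So $G$ is weakly chordal, hence perfect. The last assertion follows from Theorem~\ref{thm:local}.\myend
\end{proof}

%=====================================================================
\section{The complexity of minimization}\label{sec:compl}

Fix a finite $\mL$. The \emph{decision version} of a minimization problem asks, given $\mM$ and an integer $K$, whether $\mM$ has a reduction with at most $K$ states. Each problem considered here is in NP. One guesses a model with at most $\min(K,|\Delta^\mM|)$ states, computes $E$, and checks the named states or Lemma~\ref{lem:global}(c).

\subsection{Encoding labeled records}

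We reduce from the following NP-complete problem~\cite{Col84}, which refines a problem of Holyer~\cite{Hol81}: given a tripartite graph $\Gamma$ with parts $V_1,V_2,V_3$, can its edges be partitioned into triangles?

We may assume that $\Gamma$ has an edge, that every edge lies in a triangle, and that every vertex $v$ has the same number $d(v)$ of neighbors in each of the other two parts. Other instances are trivially decided. Each pair of parts then spans the same number $N$ of edges.

Both reductions use one construction. Its input consists of a finite set $X$ of \emph{records}, an idempotent \emph{weight} $\mu(y)$ for each record $y$, a set $Q$ of primes, and a labeling $\lambda_q$ of $X$ for each $q\in Q$. Let $q_*$ be the join of the idempotents strictly below $q$. Since $q$ is prime and $\mL$ is finite, $q_*<q$. Number the pairs $(q,v)$, with $q\in Q$ and $v\in\lambda_q(X)$, from $1$ to $m$.

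The \emph{record model} has domain $X\cup\{z_0,\dots,z_m\}$, and its only named state is $z_0$. Three $\{0,1\}$-valued propositions $p_0,p_1,p_2$ hold exactly on $\{z_0,\dots,z_m\}$, on $\{z_m\}$ and on $X$, respectively. There is one action $\sigma$. For $0\le i<m$ and $y\in X$, put $\sigma(z_i,z_{i+1})=1$ and $\sigma(z_0,y)=\mu(y)$. If $(q,v)$ is the $i$th pair, put
\[ \sigma(y,z_i)=\begin{cases}\mu(y)\,q&\text{if }\lambda_q(y)=v,\\ \mu(y)\,q_*&\text{otherwise.}\end{cases} \]
All other transition degrees are $0$.

\begin{lemma}\label{lem:enc}
The following hold in the record model, for every $\Phi$ and each of the three logics.
\begin{enumerate}[(a)]
\item $S(z_i,x)=0$ for $x\ne z_i$, and $S(y,z_i)=0$ for $y\in X$.
\item Let $y,y'\in X$, and let $t$ be a prime below both $\mu(y)$ and $\mu(y')$. Then each of $t\le S(y,y')$ and $y\equiv_ty'$ is equivalent to the condition that $\lambda_q(y)=\lambda_q(y')$ for all $q\in Q$ with $q\le t$.
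\end{enumerate}
\end{lemma}

\begin{proof}
Let $\gamma_m=p_1$ and $\gamma_i=p_0\wedge\dia\sigma\gamma_{i+1}$ for $i<m$. Then $\gamma_i$ has value $1$ at $z_i$ and $0$ elsewhere. These formulas and $p_2$ prove (a).

Suppose $t\le S(y,y')$. Let $q\in Q$ with $q\le t$, and let $(q,\lambda_q(y))$ be the $i$th pair. The formula $\dia\sigma\gamma_i$ gives $q=t\,\sigma(y,z_i)\le\sigma(y',z_i)$. Since $q\not\le q_*$, we get $\lambda_q(y')=\lambda_q(y)$.

Now suppose that the labels agree for all $q\le t$ in $Q$. If $q\not\le t$, then $tq$ is an idempotent strictly below $q$. So $tq\le q_*$, and hence $tq=tq_*$. It follows that $t\,\alpha(y,x)=t\,\alpha(y',x)$ for all states $x$ and basic programs $\alpha$. Basic formulas have equal values at $y$ and $y'$. By Lemma~\ref{lem:idem}(b) and induction, $t\varphi(y)=t\varphi(y')$ for all $\varphi$. Thus $y\equiv_ty'$, which in turn implies $t\le S(y,y')$.\myend
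\end{proof}

\subsection{Local assertions without the universal program}

\begin{theorem}\label{thm:dich1}
Fix a finite residuated lattice $\mL$, a set $\Phi\subseteq\{C,O\}$ and $\mF\in\{\fK^\exists,\fK^+,\fK\}$.
\begin{enumerate}[(a)]
\item If the spectrum has no crown, then a minimal reduction preserving local assertions in $\mF$ can be computed in polynomial time.
\item Otherwise the decision version is NP-complete, even with one action, three propositions and one state name.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Compute $S$ and run Algorithm~\ref{alg}. To find a minimal support, start from the constant map $e$ and lower each coordinate in turn to a minimal idempotent that maintains~\eqref{eq:supp}. Since~\eqref{eq:supp} is monotone in $g$, one pass suffices. There are at most $|L|\cdot|\Delta^\mM|$ demands. The coloring step takes polynomial time by Theorem~\ref{thm:perfect} and~\cite{HHM89}.

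(b) Let $Q=\{q_1,\dots,q_r,t_1,\dots,t_r\}$ be a crown. Given $\Gamma$, create $N$ records of each \emph{type} $j\in\{1,\dots,r\}$. A record $y$ of type $j$ has weight $t_j$. The records and their pairs $(\lambda_{q_j}(y),\lambda_{q_{j+1}}(y))$ are as follows, where $v_i\in V_i$:
\begin{itemize}
\item type $1$: one record $(v_1,v_2)$ for each edge $v_1v_2$;
\item type $2$: one record $(v_2,v_3)$ for each edge $v_2v_3$;
\item type $j$ with $3\le j<r$: $d(v_3)$ records $(v_3,v_3)$ for each $v_3$;
\item type $r$: one record $(v_3,v_1)$ for each edge $v_3v_1$.
\end{itemize}
Put $\lambda_{t_j}(y)=y$ for all $j$ and $y$, and give the remaining labels a default value. Consider any run of Algorithm~\ref{alg} on the record model, and let $K=N+m+1$. By Theorem~\ref{thm:local}, it suffices to prove that $\chi(G)\le K$ iff $\Gamma$ has a triangle partition.

We first locate the demands. For a record $y$, every value $\alpha(x,y)$ is unchanged by multiplication by $\mu(y)$. So every minimal support has $g(y)\le\mu(y)$, and every demand $(y,e)$ has $e\le\mu(y)$.

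Next we use (G2), with $\alpha=\sigma$ and $T=S$. Taking $x=z_i$ and $z=z_{i+1}$, Lemma~\ref{lem:enc}(a) gives $h(z_i)\le h(z_{i+1})$. Hence $h(z_i)=1$ for all $i$. Taking $x=z_0$ and $z=y$ of type $j$, primeness gives a state $w$ with $t_j\le h(w)\sigma(z_0,w)S(y,w)$. By Lemma~\ref{lem:enc}, $w$ is a record with $\lambda_{t_j}(w)=\lambda_{t_j}(y)$, so $w=y$. Thus $t_j\le h(y)$, and $(y,t_j)$ is a demand.

For each $j$, let $R_j$ consist of the $N$ demands $(y,t_j)$ with $y$ of type $j$ and, for each $i$, one demand $(z_i,f)$ with $t_j\le f$. The states of these $K$ demands are pairwise inequivalent under $\equiv_{t_j}$. So $R_j$ is a clique.

Suppose that $G$ is properly colored with $K$ colors. Each color then occurs exactly once in each $R_j$. A record demand in $R_j$ is adjacent to all demands in $R_{j+1}$ on the states $z_i$, since they disagree at $q_{j+1}$. So each of the $N$ colors of the records in $R_1$ picks one record of every type. By~\eqref{eq:agree} and Lemma~\ref{lem:enc}(b), the picked records of types $j$ and $j+1$ have the same label at $q_{j+1}$. They therefore describe a triangle. Each record is picked exactly once, so these triangles partition the edges.

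Conversely, take a triangle partition. Each $v_3\in V_3$ lies in $d(v_3)$ of its triangles. So we can distribute the records among the $N$ triangles, giving each triangle one matching record of each type. Color all demands on a record by its triangle, and all demands on $z_i$ by a new color $i$. Demands on the same state are never adjacent. Let $(y,e)$ and $(y',f)$ have the same color, where $y$ and $y'$ have types $i\ne j$. Then $e\le t_i$ and $f\le t_j$. A member of $Q$ below both $t_i$ and $t_j$ belongs to $\{q_i,q_{i+1}\}\cap\{q_j,q_{j+1}\}$, and the two records have the same label there. By Lemma~\ref{lem:enc}(b) and~\eqref{eq:agree}, the demands are not adjacent. Hence $\chi(G)\le K$.\myend
\end{proof}

The same algorithm is efficient over the three standard infinite structures once $S$ is known.

\begin{corollary}\label{cor:std}
Let $\mL$ be the G\"odel, product or {\L}ukasiewicz structure, $U\notin\Phi$ and $\mF\in\{\fK^\exists,\fK^+,\fK\}$. Given $\mM$ and the relation $S$ on $\Delta^\mM$, a minimal reduction preserving local assertions in $\mF$ can be computed in polynomially many steps, counting operations and comparisons in $\mL$ as single steps.
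\end{corollary}

\begin{proof}
A chain has no crown. The product and {\L}ukasiewicz structures have only the idempotents $0$ and $1$, so the proof of Theorem~\ref{thm:dich1}(a) applies.

For the G\"odel structure, start with $g(y)=e\wedge\alpha(x,y)$, and replace each coordinate in turn by $0$ if this maintains~\eqref{eq:supp}. The result is minimal. Indeed, if a surviving $g(y)$ could be lowered at all, then~\eqref{eq:supp} for $z=y$ would be witnessed by some $w\ne y$. By transitivity, $g(y)$ could then be replaced by $0$. Thus only $1$ and transition degrees occur in demands, and there are polynomially many demands.\myend
\end{proof}

\subsection{Global assertions and the universal program}

We use Tucker's theorem~\cite{Tuc72}. Consider a bipartite graph with parts $W_1,W_2$, and suppose that no ordering of $W_1$ makes the neighborhood of each vertex of $W_2$ an interval. Then $W_1$ contains an \emph{asteroidal triple}: three vertices, any two of which are joined by a path containing no neighbor of the third.

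\begin{theorem}\label{thm:dich2}
Fix a finite residuated lattice $\mL$ and $\Phi\subseteq\{C,O,U\}$. Consider reductions preserving global assertions in $\fK$ or, provided $U\in\Phi$, reductions preserving local assertions in $\fK$. For either problem:
\begin{enumerate}[(a)]
\item If the spectrum is consecutive, then a minimal reduction can be computed in polynomial time.
\item Otherwise the decision version is NP-complete, even with one action, three propositions and one state name.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorems~\ref{thm:global} and~\ref{thm:U}, we may work with covers and named covers.

(a) List the maximal primes $t_1,\dots,t_k$ as in Definition~\ref{def:shape}. A prime below $t_i$ and $t_j$ is below every maximal prime listed between them. By~\eqref{eq:agree}, it is therefore enough to check the inequalities $t_it_j\le E(u_i,u_j)$ for $j=i+1$.

Form a layered digraph whose $i$th layer consists of the $\equiv_{t_i}$-classes. Join the class of $x$ in layer $i$ to the class of $y$ in layer $i+1$ if $t_it_{i+1}\le E(x,y)$. This does not depend on the representatives. Each section gives a \emph{full path}, that is, a path through all layers, and a set of sections is a cover iff its paths visit every node.

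First take the constant sections at the nominal states. For a named cover, take instead the constant section at one named state from each $\equiv$-class of named states, where $x\equiv y$ means $E(x,y)=1$. The paths of these sections are distinct and occur in every cover of the required kind. Mark the nodes that they do not visit, and delete the nodes of nominal states. Every remaining full path comes from a section. We need as few of these paths as possible to visit all marked nodes.

Each remaining node lies on a remaining full path, given by a constant section. Hence every chain in the reachability order extends to a full path. So the task is to partition the marked nodes into the least number of chains, which is done by bipartite matching~\cite{Ful56}. (Chain partitions are used similarly to assemble sequencing reads in~\cite{Eri08}.)

(b) Apply Tucker's theorem with $W_1$ the maximal primes, $W_2$ a copy of the spectrum, and $q\in W_2$ adjacent to $t\in W_1$ iff $q\le t$. Number the maximal primes so that $t_1,t_2,t_3$ is an asteroidal triple. For $i\in\{1,2,3\}$, fix a path joining the other two that contains no neighbor of $t_i$, and let $Q_i$ be its set of vertices from $W_2$. Say that a maximal prime \emph{sees} $i$ if it lies above a member of $Q_i$. Thus $t_i$ sees exactly the two indices other than $i$. Let $\delta=1$ if some maximal prime sees all three indices, and $\delta=0$ otherwise.

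Let $\Theta$ be the set of triangles of $\Gamma$. For an edge $\varepsilon$, put
\[ \nu(\varepsilon)=1+\delta\cdot|\{\theta\in\Theta\mid\varepsilon\text{ is an edge of }\theta\}|. \]
The records are the tuples $(v_1,v_2,v_3,c_1,c_2,c_3)$ such that $v_1v_2v_3\in\Theta$, $v_i\in V_i$, and $1\le c_i\le\nu(\varepsilon_i)$, where $\varepsilon_i$ is the edge opposite to $v_i$. There are polynomially many records. All weights are $1$, and $Q=Q_1\cup Q_2\cup Q_3\cup\{t_1,t_2,t_3\}$. The label $\lambda_q$ lists the entries $v_i$ with $q\in Q_i$, together with $c_i$ if $q=t_i$.

By Lemma~\ref{lem:enc}(b), two records are equivalent at a maximal prime $t$ iff they agree on $v_i$ for every $i$ seen by $t$, and on $c_i$ if $t=t_i$. Each state $z_j$ is alone in its class. So each of $\equiv_{t_1},\equiv_{t_2},\equiv_{t_3}$ has exactly
\[ K=N+\delta|\Theta|+m+1 \]
classes. We show that a triangle partition yields a named cover of size $K$, and that any cover of size at most $K$ yields a triangle partition.

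Given a partition, add $\delta$ copies of every triangle to it. In the resulting multiset, each edge $\varepsilon$ occurs $\nu(\varepsilon)$ times. Numbering these occurrences turns the multiset into $N+\delta|\Theta|$ records. Take the constant sections at these records and at $z_0,\dots,z_m$. They meet all classes at $t_1,t_2,t_3$. Let $t$ be another maximal prime. If $t$ sees at most two indices, all its classes are met because every edge occurs. If it sees all three, then $\delta=1$ and every triangle occurs. So we have a named cover of size $K$.

Conversely, let $Y$ be a cover of size at most $K$, and let $u\in Y$. If two maximal primes lie above the same $q\in Q_i$, then the corresponding entries of $u$ are $\equiv_q$-equivalent. So either both are the same $z_j$, or both are records with the same $v_i$. By the choice of $Q_i$, the maximal primes that see $i$ are connected through such pairs. The three connected sets, for $i=1,2,3$, meet pairwise.

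Hence, if one entry of $u$ at a prime of these sets is a record, then all of them are, and they determine a single triple $\theta(u)=(v_1,v_2,v_3)$. Any two of these vertices occur together in one of the records $u_1,u_2,u_3$. So $\theta(u)$ is a triangle.

For $i\le3$, the cover meets each of the $K$ classes of $\equiv_{t_i}$ exactly once. Therefore each edge $\varepsilon$ occurs exactly $\nu(\varepsilon)$ times in the multiset of triangles $\theta(u)$. If $\delta=0$, this multiset is a partition. If $\delta=1$, then $Y$ meets all classes at a prime that sees all three indices, so every triangle of $\Gamma$ occurs in the multiset. Removing one copy of each leaves a partition.\myend
\end{proof}

\subsection{Comparing the two conditions}

\begin{corollary}\label{cor:classes}
Let $\mL$ be a fixed finite residuated lattice.
\begin{enumerate}[(a)]
\item If $\mL$ satisfies $(a\fto b)\vee(b\fto a)=1$, then the problems of Theorems~\ref{thm:dich1} and~\ref{thm:dich2} are solvable in polynomial time. This covers all finite MTL-, BL-, MV-, G\"odel and Boolean algebras.
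\item If $\mL$ has at most $17$ idempotents, then the problems of Theorem~\ref{thm:dich1} are solvable in polynomial time. They are NP-complete for a Heyting algebra with $18$ elements.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Let $q,q'\le t$ be primes. By primeness we may assume $t\le(q\fto q')$, and then $q=qt\le q'$. So the primes below any prime form a chain, which excludes crowns. It also follows that the sets of maximal primes above two primes are nested or disjoint. A family of nested or disjoint sets can always be arranged as intervals.

(b) Distinct antichains of primes have distinct joins. A crown has $18$ antichains if $r=3$, and at least $2^{r+1}-1\ge31$ if $r\ge4$. For the last claim, recall that the down-sets of a finite poset $P$ form a Heyting algebra whose primes are the principal down-sets. Its spectrum is thus isomorphic to $P$. Take for $P$ the crown with $r=3$.\myend
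\end{proof}

\begin{example}\em
Neither tractability condition implies the other. Both examples are algebras of down-sets.

First, add a greatest element to a crown. There is only one maximal prime, so global minimization takes polynomial time. Local minimization without $U$ is NP-complete.

Second, take the poset on $t_0,t_1,t_2,t_3,q_1,q_2,q_3$ whose only strict inequalities are $q_i<t_0$ and $q_i<t_i$, for $i=1,2,3$. Only $t_0$ has more than one element strictly below it, so there is no crown. The poset is not consecutive, because $t_0$ would have to stand next to each of $t_1,t_2,t_3$. Here local minimization without $U$ takes polynomial time, and global minimization is NP-complete.\myend
\end{example}

%=====================================================================
\section{Discussion and conclusions}\label{sec:conc}

We have classified all finite residuated lattices by the complexity of each of the three minimization problems of~\cite{Ng26}. Non-idempotent truth values affect which states are needed, but the boundary between polynomial time and NP-completeness depends only on the order of the prime idempotents. Neither linearity nor distributivity marks this boundary.

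The results also explain the monotonicity assumption of~\cite{Ng26}. If $ab<a$ whenever $a>0$ and $b<1$, then $0$ and $1$ are the only idempotents. All demands then have the form $(x,1)$, the conflict graph is complete multipartite, and an optimal coloring simply merges equivalent states.

Our results have three limits. The positive fragments are treated only for local assertions without the universal program. For infinite tame lattices we give exact formulas for the minimum but no dichotomy, and Corollary~\ref{cor:std} assumes that $S$ is given. Finally, we do not treat lattices that are not tame, such as infinite Boolean algebras.

%=====================================================================
\end{document}
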